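# Manifold Alignment Aware Ants on a Clock: A Square-Root Law for the Pheromone Exponent

Claude

*Autonomous unpublished manuscript*

Ant algorithms extract manifolds from noisy data by ranking the points according to the pheromone that random walkers leave on them. Such a ranking should depend on the data and not on the initial pheromone. In the manifold alignment aware ants (M3A) algorithm, the walkers are restarted after $n$ steps, and an exponent $\gamma$ sets their attraction to pheromone. We ask how large $\gamma$ may be for a given $n$ and show that the answer is of order $n^{-1/2}$. If $\gamma<2/(1+\sqrt n)$, every weighted directed graph has a unique pheromone equilibrium, which attracts all initial conditions under slow evaporation. If $\gamma\le1/2$ exceeds a constant multiple of $n^{-1/2}$, there is a point cloud on which the algorithm has two attracting outcomes that rank the points differently. Thus, no positive exponent is safe for all walk lengths. For walks of random length, we show that stability is governed by $\gamma\sqrt R$, where $R$ is the ratio of the largest to the smallest remaining life expectancy of an ant.

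## 1 Introduction

Large point clouds often contain faint low-dimensional structures, such as stellar streams, inside a noisy background. The M3A algorithm of Mohammadi, Tino, and Bunte (2022) searches for them with random walkers that prefer points close to a local tangent space and points rich in pheromone. To allow parallel computation, it works in rounds. The ants start at random points and walk $n$ steps, and only then is the pheromone updated. Its authors analyze convergence when all points share one neighborhood and one tangent space and the exponents are removed from the transition rule. The related method of Taghribi et al. (2022) is evaluated empirically. In both works, the walk length is a computational budget, and longer walks are regarded as better. Here we ask whether the walk length also limits how strongly the ants may follow their pheromone.

The closest earlier results concern the two extreme lengths. For $n=1$, the model resembles a Pólya urn with graph-based interactions, where sublinear reinforcement on a finite graph gives a unique limit (Benaïm, Benjamini, Chen, & Lima, 2015; see Couzinié & Hirsch, 2021, for infinite graphs). When the deposit is the stationary distribution of the walk, one obtains the mean dynamics of vertex-reinforced random walks (Pemantle, 1992; Benaïm, 1997), whose standard Lyapunov function requires symmetric weights (Benaïm, Raimond, & Schapira, 2013). For directed graphs with $N$ vertices, Akian, Gaubert, and Ninove (2007) prove uniqueness in such a model when the reinforcement has strength at most $1/N$, and they find multiple equilibria when it is strong. Kious, Mailler, and Schapira (2022) study successive ants that reinforce edges linearly and obtain deterministic limits on particular graphs. These results do not describe the dependence on $n$.

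We establish the following:

1. For $\gamma<2/(1+\sqrt n)$, the equilibrium is unique and, under slow evaporation, globally attracting (theorem 1). No symmetry, connectivity, or bound on $N$ is needed. At $n=1$, this is the full range $\gamma<1$.
2. The order $n^{-1/2}$ is optimal (theorem 2), even for weights computed from a point cloud by the M3A rule.
3. For random walk lengths, the largest possible spectral radius at an equilibrium grows as $\gamma\sqrt R$ (theorem 3). A fixed length has $R=n+1$, whereas a geometric length has $R=1$.

Section 2 introduces the model. Sections 3 and 4 treat short and long walks, respectively, and section 5 treats walks of random length.

## 2 Background and Notation

Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be data points, and let $w_{ij}\ge0$ be weights with no zero row. In M3A, the neighbors of $\boldsymbol x_i$ are the points within a fixed radius. Its tangent space passes through their mean and is spanned by their $d$ leading principal directions. If $\delta_{ij}$ is the distance of a neighbor $\boldsymbol x_j$ from this space, then

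$$w_{ij}=1-\frac{\delta_{ij}}{\max_k\delta_{ik}},\tag{2.1}$$

and nonneighbors have weight zero. This is equation 3.3 of Mohammadi et al. (2022) with $p=100\%$. Unless stated otherwise, we allow arbitrary weights.

Fix $\gamma\in(0,1)$ and put $A_{ij}=w_{ij}^{1-\gamma}$. A positive pheromone vector $f$ defines the transition matrix $P(f)$ with entries

$$p_{ij}(f)=\frac{A_{ij}f_j^\gamma}{\sum_kA_{ik}f_k^\gamma}.\tag{2.2}$$

In round $t$, each of $M$ independent ants starts at a uniformly chosen point and makes $n$ steps according to $P(f^{(t)})$. If $\hat G_j^{(t)}$ is the fraction of the $M(n+1)$ visits made to $j$, the update is

$$f^{(t+1)}=(1-\rho)f^{(t)}+\rho\,\hat G^{(t)},\tag{2.3}$$

where $\rho\in(0,1]$ is the evaporation rate. Another deposit constant would only rescale $f$. The conditional mean of $\hat G^{(t)}$ is $G(f^{(t)})$, where

$$G(f)=\sum_{q\ge0}s_q\,\mu P(f)^q,\tag{2.4}$$

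$\mu$ is uniform, and $s_q=1/(n+1)$ for $q\le n$ and $s_q=0$ otherwise. Replacing $\hat G^{(t)}$ by $G(f^{(t)})$, which is the limit $M\to\infty$, gives the *mean recursion*.

**Definition 1.** *An equilibrium is a positive vector with $G(f)=f$. It is stable if all eigenvalues of the Jacobian $DG(f)$ have modulus less than 1.*

A stable equilibrium locally attracts the mean recursion for every $\rho\in(0,1]$. We also use equation 2.4 with other nonnegative $\mu$ and $s_q$, always with $\sum_q qs_q<\infty$. Multiplying $G$ by a constant rescales its equilibria and preserves their Jacobians, so normalizations are immaterial.

Given $f$, let $(X_q)$ be the Markov chain with initial distribution $\mu$ and transition matrix $P=P(f)$. For $u\in\mathbb C^N$, define

$$\xi_q=u(X_q)-(Pu)(X_{q-1}),\qquad Z_q=\xi_1+\dots+\xi_q .$$

Then $(Z_q)$ is a martingale with $Z_0=0$. The next statement is the likelihood ratio formula (Glynn, 1990) for this model.

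**Lemma 1.** *The derivative of $G$ at $f$ in the direction $(f_ju_j)_j$ is $(G_j(f)v_j)_j$, where*

$$G_j(f)\,v_j=\gamma\sum_qs_q\,E\big[Z_q\mathbf 1\{X_q=j\}\big].\tag{2.5}$$

*In particular, the eigenvalues of $DG$ at an equilibrium are those of the map $u\mapsto v$.*

**Proof.** The derivative of $\log p_{ij}$ is $\gamma(u_j-(Pu)_i)$, so the logarithmic derivative of the probability of a path of length $q$ is $\gamma Z_q$. The bound $|Z_q|\le2q\max|u|$ justifies termwise differentiation. □

The following lemma lets us build examples with a nonuniform $\mu$.

**Lemma 2.** *Let $\mu$ be positive with rational ratios. There is a network with a uniform start in which every equilibrium $f$ of $(A,\mu)$ gives an equilibrium whose values are proportional to $f_j/\mu_j$. The eigenvalues are preserved, and all additional ones lie in $[0,\gamma]$. If $A$ is positive, so are the new weights.*

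**Proof.** Replace each vertex $j$ by $N_j$ copies, with $N_j$ proportional to $\mu_j$. Use the entry $A_{ij}N_j^{\gamma-1}$ from every copy of $i$ to every copy of $j$. If each copy of $j$ carries pheromone $f_j/N_j$, the transition probabilities are $p_{ij}(f)/N_j$. Hence, on vectors that are constant on copies, the new map is a copy of $G$. If instead $u$ sums to zero over the copies of each vertex, then $Pu=0$ and $E[Z_q\mid X_q]=u(X_q)$ for $q\ge1$. Lemma 1 gives $v=\gamma(1-s_0\mu_j/f_j)u$ on the copies of $j$. □

## 3 Short Walks: Convergence of the Pheromone Distribution

Bounding the $n$ terms of $Z_n$ separately would require $\gamma$ to be of order $1/n$. Their orthogonality gives more. Put $\Theta=\gamma(1+\sqrt n)/2$.

**Lemma 3.** *For every positive $f$ and every real $u$,*

$$\sum_jG_j(f)u_jv_j\le\Theta\sum_jG_j(f)u_j^2 .$$

**Proof.** Write $u(X_q)=b_q+\xi_q$ with $b_q=(Pu)(X_{q-1})$, and set $V^2=\sum_{q=1}^nE\xi_q^2$ and $B^2=\sum_{q=1}^nEb_q^2$. By orthogonality, and because $Z_0=0$ and $EZ_q^2\le V^2$,

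$$\sum_{q=1}^nE[u(X_q)Z_q]=V^2+\sum_{q=2}^nE[b_qZ_{q-1}]\le V^2+\sqrt{n-1}\,BV\le\frac{1+\sqrt n}2(V^2+B^2).$$

The last factor $(1+\sqrt n)/2$ is the largest eigenvalue of the preceding quadratic form in $(V,B)$. Since $V^2+B^2=\sum_{q=1}^nEu(X_q)^2\le(n+1)\sum_jG_ju_j^2$, the claim follows from equation 2.5. □

Because the lemma holds away from equilibria too, it makes $f\mapsto(G_j(f)/f_j)_j$ a stable game in the sense of Hofbauer and Sandholm (2009). We use the relative entropy, the usual Lyapunov function for such games. We also need a theorem of Robbins and Siegmund (1971): if nonnegative adapted variables satisfy $E[D_{t+1}\mid\mathcal F_t]\le D_t-a_t+a_t'$, then almost surely on $\{\sum a_t'<\infty\}$, the sequence $D_t$ converges and $\sum a_t<\infty$.

**Theorem 1.** *Let $\gamma<2/(1+\sqrt n)$. For arbitrary weights, the following statements hold:*

(a) *There is exactly one equilibrium $f^*$.*

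(b) *There is $\rho_0=\rho_0(N,n,\gamma)>0$ such that for $\rho\le\rho_0$, the mean recursion converges to $f^*$ from every positive initial vector.*

(c) *Suppose round $t$ uses a deterministic rate $\rho_t\in(0,1/2]$, with $\sum\rho_t=\infty$ and $\sum\rho_t^2<\infty$. Then for every $M\ge1$ and every positive initial vector, $f^{(t)}\to f^*$ almost surely.*

**Proof.** (a) Let $b=1/(N(n+1))$. Since $G_j\ge b$, Brouwer's theorem gives an equilibrium $f^*$. Define

$$\Gamma(f)=-\sum_j(f_j-f_j^*)\left(\frac{G_j(f)}{f_j}-1\right).$$

Along the segment $g=f^*+s(f-f^*)$, with $u_j=(f_j-f_j^*)/g_j$, lemma 3 gives

$$\frac d{ds}\sum_j(f_j-f_j^*)\frac{G_j(g)}{g_j}=\sum_jG_j(g)u_j(v_j-u_j)\le-(1-\Theta)\,b\sum_ju_j^2 .$$

Integrating over $s\in[0,1]$ shows that $\Gamma(f)>0$ for $f\ne f^*$, which proves uniqueness. On the convex set $\mathcal K=\{f:\min_jf_j\ge b/2,\ \sum_jf_j\le2\}$, it also gives

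$$\Gamma(f)\ge\tfrac14(1-\Theta)\,b\,\|f-f^*\|^2.\tag{3.1}$$

(b) Let $D(f)=\sum_j[f_j^*\log(f_j^*/f_j)-f_j^*+f_j]\ge0$ and $z_j=\hat G^{(t)}_j/f_j^{(t)}-1$. For $\rho\le1/2$, the inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, yields

$$D(f^{(t+1)})-D(f^{(t)})\le\rho\sum_j(f_j^{(t)}-f_j^*)z_j+\rho^2\sum_jf_j^*z_j^2.\tag{3.2}$$

Every orbit of the mean recursion eventually stays in $\mathcal K$, and the first term on the right is $-\rho\Gamma(f^{(t)})$. Here $z$ is a function of $f^{(t)}$ that vanishes at $f^*$. Since $|v_j|\le2n\max|u|$, its Lipschitz constant on $\mathcal K$ is bounded in terms of $N$ and $n$. For small $\rho$, equations 3.1 and 3.2 therefore give $\sum_t\|f^{(t)}-f^*\|^2<\infty$.

(c) The contributions of the starting positions to $\hat G^{(t)}_j$ are independent over rounds, lie in $[0,1]$, and have mean $b$. Let $g_t\le f_j^{(t)}$ follow equation 2.3 with only these contributions. Then

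$$E[(g_{t+1}-b)^2\mid\mathcal F_t]\le(1-\rho_t)(g_t-b)^2+\rho_t^2,$$

so $g_t\to b$ by the Robbins–Siegmund theorem. The total pheromone tends to 1. Thus, almost surely, $f^{(t)}$ eventually stays in $\mathcal K$. Equation 3.2 gives

$$E[D(f^{(t+1)})\mid\mathcal F_t]\le D(f^{(t)})-\rho_t\Gamma(f^{(t)})+\rho_t^2\big(1+1/\min_jf_j^{(t)}\big)^2,$$

and the last term is almost surely summable. Hence $D(f^{(t)})$ converges and $\sum\rho_t\Gamma(f^{(t)})<\infty$. By equation 3.1, a subsequence tends to $f^*$. The limit of $D(f^{(t)})$ is therefore zero, and $f^{(t)}\to f^*$. □

For the value $\gamma=0.1$ used by Mohammadi et al. (2022), the theorem covers all $n\le360$.

## 4 Long Walks: Two Stable Pheromone Distributions

An ant that reaches a point on its last step marks it but does not continue. Such marks change how the pheromone at that point responds to the passing traffic. We use them to make the bias of one step depend on the traffic by an amount of order $\gamma$. A majority vote over order $\gamma^{-2}$ steps then gives an effect of order one.

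Throughout this section, $0<\gamma\le1/2$. We take $s_q=1$ for $q\le n$, so that $G_j$ is the total mass of visits to $j$. We construct one network and two Markov chains on it, called *states* and indexed by a superscript $k\in\{0,1\}$.

**4.1 Two Switches.** A *switch* is a subnetwork with one entry that an ant traverses in a fixed number of steps, called a *pass*. We use two switches, I and II. After a pass, an ant crosses to the other switch with probability $\omega$. Otherwise, it goes from I to an absorbing sink, or from II back into II. We send ants of mass 2 into I with time for exactly $L$ passes, and ants of mass 1 into II with time for exactly two passes. These ants are called *workers*. The *throughput* of a switch is the total mass of passes through it.

For $\omega=0$, both throughputs equal 2. For $\omega=1/2$, a worker sent into II makes on average $1/2$ passes through I and $3/2$ through II. As $L\to\infty$, a worker sent into I makes on average two passes through each. The throughputs therefore tend to $9/2$ and $11/2$.

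Fix $L\ge2$ such that both throughputs exceed 4.4 for $\omega^1=1/2$. Then fix $\omega^0\in(0,0.01)$ such that both are below 2.1 for $\omega=\omega^0$, and put $\varepsilon=\omega^0/2$. For either switch, the resulting throughputs satisfy

$$\Phi^0/\Phi^1<0.48.\tag{4.1}$$

We will build switches whose crossing probability is $\omega^k$ when the throughput is $\Phi^k$. The construction uses a small constant $\eta>0$, chosen last. Constants in $O(\cdot)$ are absolute; in particular, they do not depend on $\eta$, $\gamma$, or $n$.

**4.2 Forks and Cells.** All start mass is placed at the first vertices of directed paths, called *feeders*. The length of a feeder sets the time at which its ants reach the rest of the network.

A *plain fork* is a vertex $i$ whose out-neighbors have no other in-neighbor and no start mass. To give it prescribed probabilities $\pi_j$, we set $A_{ij}=\pi_j^{1-\gamma}$. The visits to its out-neighbors are then proportional to $\pi_j$, and equation 2.2 reproduces these probabilities whatever the traffic.

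For $j=1,\dots,4$, put $y_j=1+j\varepsilon/8$ and $\nu_j(s)=y_j^s/\sum_ly_l^s$.

**Lemma 4.** *There is an absolute constant $\kappa>0$ such that for each $\gamma\in(0,1/2]$, some $c\in[-\frac14,\frac14]^4$ satisfies*

$$c\cdot\nu(0)=c\cdot\nu(1)=0,\qquad c\cdot\nu(\gamma)=c\cdot\nu(\gamma-1)=\kappa\gamma.\tag{4.2}$$

**Proof.** The vectors $\nu(0)$, $\nu(1)$, $\nu(\gamma-1)$, and $(\nu(\gamma)-\nu(0))/\gamma$ extend continuously to $\gamma\in[0,1/2]$. They span the same space as the functions $1$, $y$, $y^{\gamma-1}$, and $(y^\gamma-1)/\gamma$ evaluated at the $y_j$, where the last function is $\log y$ at $\gamma=0$. The derivative of a nonconstant combination of these functions combines three distinct powers of $y$, so it has at most two positive zeros. By Rolle's theorem, the four vectors are independent. By compactness, the matrix with these rows has a uniformly bounded inverse. Apply the inverse to $(0,0,\kappa\gamma,\kappa)$ with $\kappa$ small. □

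A *cell* is traversed in four steps:

1. Its entry is a plain fork, leading to a *sensor* with probability $\eta$ and to each of four bypass vertices with probability $(1-\eta)/4$.
2. The $j$th bypass vertex leads to a vertex called *option* $j$. The sensor has an edge to each of the four options.
3. Option $j$ is a plain fork, leading to an *up* vertex with probability $\frac12+c_j$ and to a *down* vertex otherwise.
4. The up vertices lead to one common successor, and the down vertices to another.

In an *idle* cell, we replace $c$ by 0 and give the sensor equal weights. Its up probability is $1/2$ in both states.

An *active* cell is designed for throughputs $m^0,m^1$ with $r=m^1/m^0\ge1+\varepsilon$. Its sensor is to use the probabilities $\nu^0=\nu(0)$ and $\nu^1=\nu(\gamma)$. The workers then visit option $j$ with mass

$$a_j^k=m^k\pi_j^k,\qquad\pi_j^k=(1-\eta)/4+\eta\nu_j^k .$$

The ratio $r_j=a_j^1/a_j^0=r(1+O(\eta\gamma))$ exceeds $1+3\varepsilon/4>y_j$ when $\eta$ is small. We attach to option $j$ a feeder of length exactly $n$ with start mass

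$$\sigma_j=\frac{a_j^1-y_ja_j^0}{y_j-1}>0 .$$

Its ants stop on arrival. The total visits $f_j^k=a_j^k+\sigma_j$ are thus

$$f_j^0=\frac{a_j^1-a_j^0}{y_j-1},\qquad f_j^1=y_jf_j^0 .$$

Give the sensor the entries $(f_j^0)^{-\gamma}$ in $A$. Equation 2.2 then produces exactly $\nu^0$ and $\nu^1$. By equation 4.2, the up probability is $1/2$ in state 0 and $1/2+\beta$ in state 1, where $\beta=\kappa\eta\gamma$.

The other two conditions in equation 4.2 make the cell insensitive to small changes of traffic. The workers' shares $\theta_j^k=a_j^k/f_j^k$ of the pheromone are

$$\theta_j^0=\frac{y_j-1}{r_j-1},\qquad\theta_j^1=\Big(1-\frac1{y_j}\Big)\Big(1+\frac1{r_j-1}\Big).$$

Uniformly in $r\ge1+\varepsilon$, we have $1/(r_j-1)=1/(r-1)+O(\eta\gamma)$. Equation 4.2 gives $\operatorname{Cov}_{\nu^0}(c,y)=0$ and $\operatorname{Cov}_{\nu^1}(c,1/y)=0$. Therefore,

$$\operatorname{Cov}_{\nu^k}(c,\theta^k)=O(\eta\gamma),\qquad k=0,1.\tag{4.3}$$

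**4.3 Building a Switch from Cells.** Let $K=\lceil4/(\varepsilon\beta^2)\rceil$. Arrange cells at the positions $(l,s)$, with $0\le l<K$ and $s\in\{-l,-l+2,\dots,l\}$. The entry is $(0,0)$, and the two successors of $(l,s)$ are $(l+1,s\pm1)$. The positions $(K,s)$ are merged into two exit vertices: *high* if $s>\beta K/2$ and *low* otherwise.

Starting from $m^k=\Phi^k$ at the entry, we compute the throughputs layer by layer. A cell is made active if $m^1\ge(1+\varepsilon)m^0$ and idle otherwise. Let $h^k$ be the probability of the high exit in state $k$.

**Lemma 5.** *For small $\eta$, we have $h^0<\omega^0<\omega^1<h^1$.*

**Proof.** In state 0, the walk is symmetric, so Chebyshev's inequality gives $h^0\le4/(\beta^2K)\le\varepsilon<\omega^0$.

Consider the excess $m^1-m^0$. An idle cell splits it evenly. An active cell sends the fraction $\frac12+\beta m^1/(m^1-m^0)$ upward. Since $m^1/(m^1-m^0)\le(1+\varepsilon)/\varepsilon$, this fraction lies in $[\frac12+\beta,1)$ for small $\eta$. By induction, the excess is positive in every cell. Divided by $\Phi^1-\Phi^0$, it is the distribution of a $\pm1$ walk with drift zero in idle cells and at least $2\beta$ in active cells.

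In each layer, the idle cells carry excess at most $\varepsilon\Phi^0\le\varepsilon(\Phi^1-\Phi^0)$. By Markov's inequality, this walk meets more than $K/2$ idle cells with probability at most $2\varepsilon$. Otherwise, its accumulated drift is at least $\beta K$. Its martingale part has variance at most $K$, so it has modulus below $\beta K/2$ with probability at least $1-\varepsilon$. Hence the walk exits high with probability at least $1-3\varepsilon$. By equation 4.1,

$$h^1\ge(1-3\varepsilon)(1-\Phi^0/\Phi^1)>1/2 .\qquad\square$$

By lemma 5, the affine function $\chi$ with $\chi(h^k)=\omega^k$ has slope in $(0,1)$ and satisfies $0<\chi(0)<\chi(1)<1$. We make the low and high exits plain forks with crossing probabilities $\chi(0)$ and $\chi(1)$. Their out-neighbors lead to the destinations given in section 4.1. The crossing probability in state $k$ is now exactly $\omega^k$, and a pass takes $\ell=4K+2$ steps.

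Assume $n\ge L\ell$. We feed the workers into I and II through feeders of lengths $n-L\ell+2$ and $n-2\ell+2$. Each worker then stops either in the sink or at the exit of its last pass. The throughputs are therefore the numbers $\Phi^k$ used in the design. Let $f^k$ be the vector of visits in state $k$. It is positive, and $P(f^k)$ reproduces state $k$ at every plain fork and every sensor. All other vertices have one out-edge. Thus $f^0$ and $f^1$ are equilibria.

**4.4 Stability.**

**Lemma 6.** *If $\eta$ is a sufficiently small absolute constant, both equilibria are stable.*

**Proof.** Fix either equilibrium and drop the superscript. Suppose that $v=\lambda u$ with $u\neq0$ and $|\lambda|\ge1$. A dot denotes the derivative in the direction $(f_ju_j)_j$.

At a plain fork $i$, we have $G_j=Fp_{ij}$ for each out-neighbor $j$, where $F$ is the mass of departures from $i$. Hence $(\lambda-\gamma)u_j=\dot F/F-\gamma(Pu)_i$ does not depend on $j$. It follows that $\dot p_{ij}=0$.

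In a cell with throughput $m$, put $\zeta=\dot m/m$. At option $j$, we have $G_j=m\pi_j+\sigma_j$, where $\sigma_j=0$ and $\theta_j=1$ if the cell is idle. Thus

$$\lambda u_j=\theta_j\Big(\zeta+\frac{\dot\pi_j}{\pi_j}\Big),\qquad\dot\pi_j=\eta\gamma\nu_j(u_j-\nu\cdot u).$$

For small $\eta$, the bounds $\theta_j\le1$ and $\pi_j\ge1/8$ give $\max_j|u_j|\le2|\zeta|$, and then $u_j=\theta_j\zeta/\lambda+O(\eta\gamma|\zeta|)$. By equation 4.3, the up probability $p$ of an active cell satisfies

$$\dot p=\eta\gamma\operatorname{Cov}_\nu(c,u)=O(\eta^2\gamma^2|\zeta|).\tag{4.4}$$

In an idle cell, $\dot p=0$.

Now observe a worker only at the level of cells. The logarithmic derivative of the probability of its route is a martingale with increments $\dot p/p$ and $-\dot p/(1-p)$. Their conditional variance is $|\dot p|^2/(p(1-p))\le6|\dot p|^2$. As in lemma 1, $\dot m$ is the sum of this martingale over the visits to the cell, integrated over all workers. A worker makes at most $LK$ cell visits. The Cauchy–Schwarz inequality, orthogonality, and equation 4.4 give

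$$\sum_{\text{cells}}m|\zeta|^2\le6LK\sum_{\text{cells}}m|\dot p|^2=O(\eta^2\gamma^2)\sum_{\text{cells}}m|\zeta|^2,$$

where we used $K=O(\eta^{-2}\gamma^{-2})$. For small $\eta$, this forces $\zeta=0$ in every cell. Then $u$ vanishes at all options, so every transition probability has derivative zero. Hence $\lambda u=v=0$, a contradiction. □

**4.5 From the Network to a Point Cloud.** One might hope that weights coming from tangent spaces exclude such networks. The next lemma shows that they do not.

**Lemma 7.** *Let $W$ be a stochastic matrix of size $N\ge3$. There is a point cloud in $\mathbb R^N$ whose weights in equation 2.1, with $d=N-1$, equal $W$ on $N$ of its points. All weights between these points and the remaining ones vanish in both directions.*

**Proof.** Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be unit vectors forming a regular simplex centered at 0 in a hyperplane $H$. We add clusters $\mathcal A_i$ and $\mathcal B_i$ within distance 0.01 of $2.9\boldsymbol x_i$ and $3.1\boldsymbol x_i$. Points are neighbors if their distance is less than 2. The neighborhoods are then:

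- $\{\boldsymbol x_1,\dots,\boldsymbol x_N\}\cup\mathcal A_i$ for $\boldsymbol x_i$
- $\{\boldsymbol x_i\}\cup\mathcal A_i\cup\mathcal B_i$ for a point of $\mathcal A_i$
- $\mathcal A_i\cup\mathcal B_i$ for a point of $\mathcal B_i$

Fix $i$. For small $\alpha>0$, there is an affine height function $h$ with unit gradient and $h(\boldsymbol x_j)=\alpha(1-W_{ij})$. The hyperplane $\Pi=\{h=0\}$ tends to $H$ as $\alpha\to0$. Let $\boldsymbol y_j$ and $\boldsymbol y$ be the projections of $\boldsymbol x_j$ and $2.9\boldsymbol x_i$ onto $\Pi$. Let $\mathcal A_i$ consist of $Q+N-1$ points at height $-\alpha$ with mean projection $\boldsymbol y$, and $Q$ points at height $\alpha$ with mean projection

$$\boldsymbol y+\frac1Q\sum_j(1-W_{ij})(\boldsymbol y-\boldsymbol y_j).$$

For fixed large $Q$ and small $\alpha$, these points fit within the allowed distance.

Over the neighborhood of $\boldsymbol x_i$, the heights sum to zero, and so do the products of height and projection. The mean therefore lies in $\Pi$, and the normal of $\Pi$ is a principal direction with variance at most $\alpha^2$. The other principal variances stay bounded away from zero as $\alpha\to0$, because the simplex spans $H$. Thus $\Pi$ is the tangent space at $\boldsymbol x_i$. Equation 2.1 gives weight $W_{ij}$ to $\boldsymbol x_j$ and weight zero to $\mathcal A_i$.

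Finally, spread $\mathcal B_i$ evenly over a small $(N-1)$-dimensional disk centered at $3.1\boldsymbol x_i$ and orthogonal to $\boldsymbol x_i$. As $|\mathcal B_i|\to\infty$, the tangent spaces at the points of $\mathcal A_i\cup\mathcal B_i$ tend to the hyperplane of this disk. For a point of $\mathcal A_i$, the neighbor farthest from its tangent space is then $\boldsymbol x_i$, which receives weight zero. The points of $\mathcal B_i$ receive positive weights, so no row vanishes. □

**Theorem 2.** *There is an absolute constant $C$ such that the following statements hold whenever $0<\gamma\le1/2$ and $n\ge C/\gamma^2$:*

(a) *For some strictly positive weight matrix, M3A with a uniform start has two stable equilibria that rank a pair of points in opposite orders.*

(b) *There is a point cloud, with weights given by equation 2.1, that contains two points with the following property. For every $\rho\in(0,1]$, there are two nonempty open sets of initial vectors from which the mean recursion converges at these points, with the two limits in one strict order for the first set and in the opposite order for the second.*

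**Proof.** Since $L\ell\le C/\gamma^2$ for an absolute $C$, the network above exists, and lemma 6 gives two stable equilibria. By the implicit function theorem, they persist under small changes of $A$ and $\mu$. We may thus make $A$ positive, and $\mu$ positive with rational ratios.

Let $i$ be the entry of switch I and $j$ the second vertex of a feeder. Before the perturbation, both have zero start mass, and $f_i^0/f_j^0<f_i^1/f_j^1$. Choose the perturbation with $\mu_i/\mu_j$ equal to a fixed rational number strictly between these ratios. Lemma 2 now gives part a.

For part b, normalize the rows of this weight matrix, which does not change equation 2.2, and apply lemma 7. The pheromone on the distinguished points evolves autonomously by the recursion of part a, with $G$ multiplied by a constant. □

Let $\gamma_n\le1$ be the largest number such that every weight matrix has a unique equilibrium for all $\gamma<\gamma_n$. Theorems 1 and 2 give the square-root law.

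**Corollary 1.** *For all $n\ge1$,*

$$\frac2{1+\sqrt n}\le\gamma_n\le\frac{2\sqrt C}{\sqrt n}.$$

## 5 Walks of Random Length

We now identify the property of the stopping rule that is responsible for the square root. Let each ant make a random number $T$ of steps, independent of its path. Then equation 2.4 applies with $s_q=\Pr(T\ge q)$. Put

$$l_q=(T+1-q)_+,\qquad S_q=El_q=\sum_{k\ge q}s_k .$$

For $s_q>0$, the life expectancy at age $q$ is $e_q=S_q/s_q\ge1$. Let $\underline e=\inf e_q$ and $\overline e=\sup e_q$, assume that $\overline e<\infty$, and define

$$R=\overline e/\underline e .$$

Since $l_q^2\le2\sum_{k\ge q}l_k$ and $S_k\le\overline e s_k$, we have

$$El_q^2\le2\overline e\,S_q.\tag{5.1}$$

**5.1 A Maximal Inequality.** The next proof uses an equilibrium potential, a device familiar from maximal ergodic theorems (Meyer, 1965).

**Lemma 8.** *If $\underline e\ge2$, the vector $v$ of lemma 1 satisfies*

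$$E\max_{q\le T+1}|v(X_q)|^2\le192\,R\gamma^2E|Z_T|^2 .$$

**Proof.** Fix $z>0$, and let $\tau$ be the hitting time of $B=\{j:|v_j|>\gamma z\}$. Put $b=1-1/\overline e$, $H_j=E[b^\tau\mid X_0=j]$, and $\psi=H-bPH$. Then $\psi\ge0$, and $\psi$ vanishes outside $B$. Telescoping gives

$$\sum_{i<l}P^i\psi\le1+l/\overline e\ \text{ everywhere},\qquad\sum_{i<l}P^i\psi\ge\sum_{i<l}b^iP^i\psi\ge1-b^l\ \text{ on }B.\tag{5.2}$$

We bound $\Psi=E\sum_{q\le T}\psi(X_q)$ from both sides.

By the Cauchy–Schwarz inequality and equation 5.1,

$$E[1-b^{l_q}]\ge E\frac{l_q}{\overline e+l_q}\ge\frac{S_q}{3\overline e}\ge\frac{\Pr(T+1\ge q)}{6R}.$$

The last step uses $S_0\ge\underline e$ and $S_q=S_{q-1}-s_{q-1}\ge(\underline e-1)s_{q-1}$. Conditioning on $\tau=q$ and using equation 5.2, we obtain $\Psi\ge\Pr(\tau\le T+1)/(6R)$.

In the other direction, equation 2.5 gives $z\Psi\le E\sum_{q\le T}|Z_q|\psi(X_q)$. Let $Y_q=\max_{k\le q}(|Z_k|-z/2)_+$. Then

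$$\frac z2\Psi\le E\sum_{q\le T}Y_q\psi(X_q)=E\sum_{k=1}^T(Y_k-Y_{k-1})\sum_{q=k}^T\psi(X_q)\le2EY_T .$$

Indeed, given $T\ge k$ and the path up to time $k$, the inner sum has mean at most $1+e_k/\overline e\le2$. With $Z^*=\max_{q\le T}|Z_q|$, we conclude that

$$\Pr\Big(\max_{q\le T+1}|v(X_q)|>\gamma z\Big)\le\frac{24R}z\,E(Z^*-z/2)_+ .$$

Multiplying the right side by $2z$ and integrating gives $48R\,E(Z^*)^2$. Doob's inequality $E(Z^*)^2\le4E|Z_T|^2$ completes the proof. □

**5.2 Spectral Analysis.**

**Theorem 3.** *There are absolute constants $c_0,R_0>0$ such that the following statements hold for every distribution of $T$ with $\overline e<\infty$ and a uniform start:*

(a) *For arbitrary weights, every eigenvalue at every equilibrium satisfies $|\lambda|\le16\gamma\sqrt R$. If $16\gamma\sqrt R<1$, there is exactly one equilibrium, and it is stable.*

(b) *If $R\ge R_0$, some weight matrix has an equilibrium with an eigenvalue satisfying $|\lambda|\ge c_0\gamma\sqrt R$.*

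**Proof.** (a) Let $v=\lambda u$ with $u\ne0$ and $\lambda\neq0$. By equation 2.5 and the Cauchy–Schwarz inequality,

$$|\lambda|^2\sum_jG_j|u_j|^2\le\gamma^2\sum_qs_qE|Z_q|^2=\gamma^2\sum_{k\ge1}S_kE|\xi_k|^2\le\gamma^2\overline e\sum_jG_j|u_j|^2 .$$

If $\underline e<2$, this gives $|\lambda|\le\gamma\sqrt{2R}$.

Suppose that $\underline e\ge2$. Put $V^2=E|Z_T|^2$ and $U^2=E|u(X_{T+1})|^2$. We have $V>0$ because $v\ne0$, and lemma 8 gives $|\lambda|U\le14\gamma\sqrt R\,V$. Let $g=u-Pu$. Multiplying equation 2.5 by $\bar g_j$, summing, and using the martingale property gives

$$\lambda\,E\sum_{q\le T}(u\bar g)(X_q)=\gamma\,E\Big[Z_T\sum_{q\le T}\bar g(X_q)\Big].$$

Now $\sum_{q\le T}g(X_q)=u(X_0)+Z_T-(Pu)(X_T)$, and $Z_T$ is orthogonal to $u(X_0)$. The right side therefore has modulus at most $\gamma V(V+U)$. On the left,

$$2\operatorname{Re}E\sum_{q\le T}(u\bar g)(X_q)\ge E\sum_{q\le T}(|u|^2-|Pu|^2)(X_q)=E|u(X_0)|^2+V^2-E|(Pu)(X_T)|^2\ge V^2-U^2 .$$

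Hence $|\lambda|(V-U)\le2\gamma V$, and so $|\lambda|\le2\gamma+14\gamma\sqrt R\le16\gamma\sqrt R$.

The map $G$ sends the simplex $\{f:\sum_jf_j=e_0,\ f_j\ge1/(2N)\}$ into its relative interior. By the Lefschetz–Hopf theorem (Granas & Dugundji, 2003), if no fixed point has eigenvalue 1, the signs of $\det(I-DG)$ at the fixed points sum to 1. When $16\gamma\sqrt R<1$, all these signs are positive, so there is exactly one fixed point.

(b) Choose ages $a$ and $a'$ with $e_a\ge\overline e/2$ and $e_{a'}\le2\underline e$, and put $\Delta=\lceil2\underline e\rceil\le3\underline e$. Place $\lceil\sqrt R\rceil$ junctions on a ring. Junction $j$ leads with equal probabilities to two vertices $j^\pm$. From $j^\pm$, a path of $\Delta-1$ steps leads to junction $j\pm1$.

Using feeders, or start mass if the age is zero, deliver a surviving mass $1/2$ of age $a$ to every $j^\pm$. Let $J$ be the number of subsequent departures of such an ant from junctions. Also deliver a surviving mass $\sigma=1+EJ$ of age $a'$ to every $j^-$, and define $J'$ likewise. Then

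$$EJ\le\overline e/\Delta\le R/2,\qquad EJ'\le e_{a'}/\Delta\le1 .$$

By equation 5.1 and the Paley–Zygmund inequality, an ant of age $a$ has $l_a>\overline e/4$ with probability at least $1/16$. Hence

$$\Pr(J\ge R/12-1)\ge1/16.\tag{5.3}$$

Let $f$ be the vector of visits of this chain. It is an equilibrium for $A_{ij}=p_{ij}f_j^{-\gamma}$. At each junction, the mass of ants making their $k$th departure is $m_k=\Pr(J\ge k)+\sigma\Pr(J'\ge k)$. With $m=\sum_{k\ge1}m_k\le2\sigma-1$, the pheromone values at $j^\pm$ are $f_+=(1+m)/2\le\sigma$ and $f_-=f_++\sigma$. For $R\ge2$, it follows that

$$\frac1{f_+}-\frac1{f_-}\ge\frac1{2\sigma}\ge\frac1{2R}.\tag{5.4}$$

Let $\phi=2\pi/\lceil\sqrt R\rceil$, and take $u$ with $u(j^+)-u(j^-)=e^{\mathrm i\phi j}$. The probability of choosing $j^+$ has derivative $\frac\gamma4e^{\mathrm i\phi j}$. Per unit mass, this changes the arrivals at the next junction by $-\frac{\mathrm i\gamma}2\sin\phi\,e^{\mathrm i\phi j}$, and each further junction multiplies the change by $\cos\phi$. The departures from junction $j$ thus have derivative $-\mathrm i\gamma\Lambda e^{\mathrm i\phi j}$, where

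$$\Lambda=\frac{\sin\phi}2\sum_{k\ge2}m_k\sum_{r=0}^{k-2}\cos^r\phi .$$

Consequently, $v(j^+)-v(j^-)=\lambda e^{\mathrm i\phi j}$, with

$$\lambda=\frac{\gamma m}4\Big(\frac1{f_+}+\frac1{f_-}\Big)-\frac{\mathrm i\gamma\Lambda}2\Big(\frac1{f_+}-\frac1{f_-}\Big).$$

Since $v$ depends on $u$ only through the differences $u(j^+)-u(j^-)$, it is an eigenvector with eigenvalue $\lambda$. For large $R$, all terms of $\Lambda$ are nonnegative, and $\cos^r\phi$ is bounded away from zero for $r\le R$. By equation 5.3, $\Lambda$ is at least a constant multiple of $R^{3/2}$. By equation 5.4, $|\operatorname{Im}\lambda|$ is at least a constant multiple of $\gamma\sqrt R$.

Finally, perturb $\mu$ to be positive with rational ratios, keeping the chain fixed and redefining $f$ and $A$ as above. The eigenvalues move continuously, and lemma 2 gives a uniform start. □

A geometric length has $R=1$ whatever its mean, so it permits arbitrarily long walks at a fixed positive exponent. In contrast, every bounded length has $\underline e=1$ and hence $R\ge1+ET$. No bounded randomization of the length gives a stability guarantee that is independent of the mean.

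## 6 Conclusion

The length of a round in M3A limits the pheromone exponent. The largest exponent that guarantees a unique equilibrium is of order $n^{-1/2}$. Beyond this order, even tangent space weights can produce different attracting rankings of the same data. The effect comes from the aging of the ants: for random lengths, worst-case stability depends on how much the life expectancy varies with age, and not on its size.

These are worst-case statements. The constant in theorem 2 is large, and its point clouds are artificial, high-dimensional, and have many more points than a walk has steps. We do not claim that typical samples of a noisy manifold are bistable. Moreover, global convergence in theorem 1 is proved only for slow evaporation, and theorem 3 concerns uniqueness and local stability. The sharp constant in corollary 1 remains open.
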